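# Lower Bounds for Random Serial Dictatorship and Every Rule That Shares Its Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random serial dictatorship (RSD) is anonymous, ex post efficient and strategyproof, but its probabilities are #P-hard to compute. We show that no other rule with these properties avoids the difficulty. In voting with unrestricted weak preferences, computing the exact probabilities of *any* anonymous, ex post efficient and strategyproof rule is #P-hard. The same holds for assigning $n$ houses to $n$ agents with unrestricted strict preferences, even if anonymity is weakened to equal treatment of equals. Under standard exponential-time hypotheses, we obtain exponential lower bounds for all such rules, and algorithms for RSD essentially match them. For RSD itself, we prove that computing assignment probabilities is W[1]-hard in the number of agent types, which answers a question of Aziz and Mestre.

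## 1. Introduction

When a group has to select an alternative or distribute indivisible houses without money, treating its members alike requires a lottery. Drawing from the lottery is often not enough. The probabilities themselves are needed when they serve as time shares or budget shares, or when participants are to be told their chances.

The standard rule for both tasks is *random serial dictatorship* (RSD). The agents are placed in a uniformly random order, and each in turn keeps only the remaining outcomes she likes best. The case for RSD rests on three axioms: anonymity, ex post efficiency and strategyproofness.

Aziz, Brandt and Brill [3] proved that the RSD probabilities are #P-hard to compute in both settings. Saban and Sethuraman [15] proved this independently for assignment, and showed that it is NP-complete to decide whether an assignment probability is positive. Aziz and Mestre [4] responded with parametrized algorithms. With $T$ agent types, their running times are $2^T$ times a polynomial for voting, and $m^{O(T)}$ times a polynomial for assigning $m$ houses. They asked whether the latter problem is fixed-parameter tractable in $T$.

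Another response is to change the rule. The probabilistic serial rule [7] and the maximal recursive rule [2] run in polynomial time, but satisfy only a weak form of strategyproofness. Can a tractable rule keep all three axioms? The answer would be no if the axioms characterized RSD, as was long conjectured for assignment. However, Basteck and Ehlers [5] refuted that conjecture, and Ben Zaquen and Holzman [6] determined exactly the market sizes for which it fails.

Hardness of RSD does not by itself settle the question. For example, if voters may report only dichotomous preferences, RSD remains #P-hard [3]. Yet choosing uniformly among the most approved alternatives is easy, and it satisfies all three axioms on that domain [8].

**Hardness of one rule vs. hardness of all rules.** For us, a rule consists of one function for each instance size. We assume no relation between different sizes and no symmetry among alternatives or houses. To *compute* a rule is to output a requested probability at a given profile. Every probability queried in our reductions turns out to be a multiple of $1/n!$, where $n$ is the number of agents. The lower bounds therefore also apply to computation with additive error below $1/(2\cdot n!)$.

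Throughout, #P-hardness refers to polynomial-time Turing reductions. We write ETH for the exponential-time hypothesis, #ETH for its counting version, and SETH for its strong version. A W[1]-hard problem with parameter $k$ has no algorithm running in time $g(k)\cdot\mathrm{poly}$, for computable $g$, unless FPT = W[1]. See [10, 12] for background.

**Contributions.** We prove that the three axioms force #P-hardness, both for voting with unrestricted weak preferences and for assignment with unrestricted strict preferences. In each setting we find a class of profiles on which every rule satisfying the axioms agrees with RSD, and we show that this class encodes a hard counting problem. The reductions also exclude, for every such rule, time $(2-\varepsilon)^T\cdot\mathrm{poly}$ in voting under SETH and time $2^{o(n)}$ in assignment under #ETH. Finally, we show that the RSD assignment probabilities are W[1]-hard with parameter $T$, and that under ETH the exponent $O(T)$ of Aziz and Mestre cannot be improved to $o(T)$.

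Several ingredients come from earlier work. The analysis of adjacent swaps in Section 2 follows Gibbard [14], and the counting reduction there adapts that of [3]. In Section 3 we determine probabilities from strategyproofness, forced zeros and column sums, which is the method used for small markets in [6, 7, 9]. The #ETH bound uses the block interpolation of Curticapean [10].

## 2. Voting Setting

Let $N=\{1,\dots,n\}$ be the agents and $A$ a finite set of alternatives. A profile $R$ gives each agent $i$ a complete and transitive relation $R_i$ on $A$. The relation is *linear* if it has no ties. Agents with the same relation have the same *type*, and $T$ is the number of types. An *upper contour set* of $R_i$ is a set of the form $\{b: b\mathrel{R_i}a\}$, or the empty set.

A *social decision scheme* $f$ maps every profile $R$ to a lottery $f(R)$ on $A$. We write $f(R)(U)$ for the probability of a set $U$. The axioms are as follows.

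- *Anonymity:* permuting the agents does not change the lottery.
- *Ex post efficiency:* Pareto dominated alternatives have probability zero. Here $b$ is dominated by $a$ if everybody weakly prefers $a$ and somebody does so strictly.
- *Strategyproofness:* $f(R)(U)\ge f(R_i',R_{-i})(U)$ for all $R$, $i$, $R_i'$ and all upper contour sets $U$ of $R_i$.

Serial dictatorship starts from $A$ and lets each agent in turn replace the current set by her most preferred elements of it. RSD uses a uniformly random order and breaks any final tie uniformly. It satisfies the three axioms [3, 4].

We use strategyproofness only through the following standard fact.

**Lemma 1.** *If $f$ is strategyproof and $U$ is an upper contour set of both $R_i$ and $R_i'$, then $f(R)(U)=f(R_i',R_{-i})(U)$.*

*Proof.* Apply the defining inequality in both directions. ∎

For $K\subseteq N$, call two alternatives equivalent if every agent in $K$ is indifferent between them. The equivalence classes are the *$K$-cells*. A profile is *anchored* if there is a proper subset $K\subsetneq N$ such that

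1. every agent outside $K$ has linear preferences;
2. some alternative, the *anchor*, is among the most preferred alternatives of every agent in $K$; and
3. every $K$-cell has at least three elements.

**Example 1 (An anchored profile).** Let $\mathbf a=\{a_1,a_2,a_3\}$, and define $\mathbf b$ and $\mathbf c$ likewise. Consider the profile

$$
\begin{aligned}
1:&\quad \mathbf a\cup\mathbf c\succ\mathbf b\\
2:&\quad \mathbf a\cup\mathbf b\succ\mathbf c\\
3:&\quad b_1\succ b_2\succ b_3\succ c_1\succ c_2\succ c_3\succ a_1\succ a_2\succ a_3 .
\end{aligned}
$$

It is anchored with $K=\{1,2\}$, anchor $a_1$, and cells $\mathbf a,\mathbf b,\mathbf c$. The orders 123 and 213 select $a_1$, the order 132 selects $c_1$, and the other three select $b_1$. RSD thus returns $[a_1:1/3,\ b_1:1/2,\ c_1:1/6]$. By the next theorem, the axioms allow no other lottery.

**Theorem 1.** *Every anonymous, ex post efficient and strategyproof social decision scheme $f$ agrees with RSD on all anchored profiles.*

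*Proof.* We use induction on $|K|$. Fix the preferences of $K$ and let $L=N\setminus K\ne\emptyset$. Regard $\delta=f-\mathit{RSD}\in\mathbb R^A$ as a function of the linear orders reported by $L$. We show that $\delta$ vanishes identically. Let $e_x$ be the unit vector of alternative $x$. We repeatedly use the fact that one linear order can be turned into another by adjacent swaps of only those pairs on which they disagree.

*Step 1: $\delta(U)=0$ for every upper contour set $U$ of an agent $j\in K$.* If $K=\emptyset$ there is nothing to prove. Otherwise, replace $R_j$ by a linear order that refines it. By Lemma 1, this does not change $\delta(U)$. The new profile is anchored with respect to $K\setminus\{j\}$, because cells can only merge. The induction hypothesis gives $\delta(U)=0$.

*Step 2: $\delta(X)=0$ for every cell $X$.* Suppose that $i\in L$ ranks $x$ directly above $y$ and swaps them. By Lemma 1, $\delta$ changes by $\theta(e_y-e_x)$ for some real $\theta$, which we call the *effect* of the swap. If $x$ and $y$ lie in different cells, some upper contour set of an agent in $K$ contains exactly one of them, so $\theta=0$ by Step 1. Hence no swap changes $\delta(X)$.

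If all agents in $L$ rank the anchor first, it dominates every other alternative, and $\delta=0$. Thus $\delta(X)=0$ for all reports of $L$.

*Step 3: the effect of $i$ swapping $x$ and $y$ depends on another agent $i'\in L$ only through her comparison of $x$ and $y$.* Let $i'$ swap an adjacent pair $\{u,w\}\ne\{x,y\}$. Let $\theta$ and $\theta'$ be the effects of the swap by $i$ before and after this change. Performing the two swaps in either order leads to the same profile. Therefore $(\theta'-\theta)(e_y-e_x)$ is a multiple of $e_w-e_u$. These two vectors are linearly independent, so $\theta'=\theta$.

*Step 4: the restriction of $\delta$ to a cell $X$ depends only on the favourite element of $X$ of each agent in $L$.* By Step 2, only swaps of two elements $x,y\in X$ can change this restriction. Suppose that the swapping agent ranks some $z\in X$ above both. Move $z$ to the top for all other agents in $L$, which by Step 3 preserves the effect. Now $z$ dominates $x$ and $y$ both before and after the swap, so the effect is zero. This proves the claim.

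*Step 5: $\delta$ vanishes on $X$.* Write $g(t)$ for the restriction of $\delta$ to $X$ when the vector of favourites is $t\in X^L$. If every favourite is $x$, the other elements of $X$ are dominated. Together with Step 2, this gives $g(x,\dots,x)=0$.

Take distinct $x,y\in X$ and a third element $z\in X$. An agent who ranks $x$ first and $y$ second can change her favourite by one swap. So changing any one favourite from $x$ to $y$ adds some vector $\theta(e_y-e_x)$ to $g$. By Step 3, $\theta$ keeps its value if all other agents in $L$ move $z$ to the top. Hence $\theta$ does not depend on their favourites. By anonymity, it does not depend on which agent makes the change either.

Changing the favourites one at a time now gives

$$0=g(y,\dots,y)-g(x,\dots,x)=|L|\,\theta\,(e_y-e_x).$$

Thus $\theta=0$ for every pair $x,y$. It follows that $g$ is constant, and so $g=0$. ∎

The case $K=\emptyset$ is the anonymous version of Gibbard's random dictatorship theorem [14].

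Below, $z^{\overline r}=z(z+1)\cdots(z+r-1)$ denotes the rising factorial, with $z^{\overline 0}=1$.

**Theorem 2.** *Let $f$ be any anonymous, ex post efficient and strategyproof social decision scheme, defined on all weak preference profiles of all sizes. Then computing $f$ is #P-hard.*

*Proof.* Let $\mathcal E$ be a family of subsets of a $p$-element set $V$. A *hitting set* is a subset of $V$ that meets every member of $\mathcal E$. Let $c_k$ be the number of hitting sets of size $k$. Computing these numbers is #P-hard, since it includes counting vertex covers [17].

The alternatives are three copies of each member of $\mathcal E$, together with $a_1,a_2,a_3$. Each $v\in V$ is an agent with at most two indifference classes. She ranks the copies of the sets containing $v$ last and all other alternatives first. We add $d\ge1$ agents who share a linear order ending in $a_1\succ a_2\succ a_3$. The resulting profile $R^d$ is anchored with $K=V$ and anchor $a_1$. By Theorem 1, $f(R^d)=\mathit{RSD}(R^d)$.

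Serial dictatorship selects $a_1$ exactly when the agents preceding the first added agent form a hitting set. Counting these orders by the size of that set gives

$$(p+d)!\,f(R^d)(a_1)=\sum_{k=0}^p c_k\,k!\,d\,(p+d-k-1)!\,.$$

After division by $d!$, this reads

$$\frac{(p+d)!}{d!}\,f(R^d)(a_1)=\sum_{k=0}^p c_k\,k!\;d^{\overline{p-k}} .$$

The polynomials $d^{\overline 0},\dots,d^{\overline p}$ form a basis of the polynomials in $d$ of degree at most $p$. Hence the values for $d=1,\dots,p+1$ yield all $c_k$ in polynomial time. ∎

**Corollary 1.** *Assume SETH, and let $f$ be as in Theorem 2. For no $\varepsilon\in(0,1)$ can $f$ be computed in time $(2-\varepsilon)^T\cdot\mathrm{poly}(n,|A|)$.*

*Proof.* The profiles $R^d$ have at most $p+1$ types. Such an algorithm would therefore find the minimum size of a hitting set in time $(2-\varepsilon)^p$ times a polynomial in the input size. Cygan et al. [11] proved that this contradicts SETH. ∎

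So the base 2 in the algorithm of Aziz and Mestre [4] is optimal under SETH, even if RSD may be exchanged for any other rule with the same axioms.

## 3. Assignment Setting

There are now $n$ agents and $n$ houses $1,\dots,n$, and each agent ranks all houses linearly. We write $[t]=\{1,\dots,t\}$. A *random assignment rule* $f$ maps every profile $R$ to a bistochastic matrix. We write $f(R)(i)(U)$ for the probability that agent $i$ receives a house in $U$. The axioms are as follows.

- *Equal treatment of equals:* agents with the same preferences receive the same row. This is implied by anonymity.
- *Ex post efficiency:* $f(R)$ is a convex combination of Pareto optimal assignments. These are exactly the outcomes of serial dictatorships, in which the agents take turns to pick their best free house [1].
- *Strategyproofness:* $f(R)(i)(U)\ge f(R_i',R_{-i})(i)(U)$ for all $R$, $i$, $R_i'$ and all upper contour sets $U$ of $R_i$.

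RSD satisfies all three. Lemma 1 holds, with the same proof, for the row of the agent who changes her report. Our lower bounds carry over to any model that contains this one, such as the model of [4] with unacceptable houses.

The voting results do not apply here, because there are exponentially many assignments and an agent can express preferences only over her own house. We need a different class of profiles.

Call $1\succ2\succ\dots\succ n$ the *reference order*, and call an agent *ordinary* if she reports it. An agent *promotes* house $h$ if she prefers it to some house $h'<h$. A profile has *disjoint promotions* if no house is promoted by two agents. Every agent who is not ordinary promotes some house, and nobody promotes house 1. Such a profile therefore always contains an ordinary agent.

**Example 2 (Disjoint promotions).** In Table 1, agent 1 promotes house 3, agent 2 promotes houses 2 and 4, and the other agents are ordinary.

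| Agent | Preferences | House 1 | House 2 | House 3 | House 4 |
|---|---|---|---|---|---|
| 1 | $1\succ3\succ2\succ4$ | 1/3 | 0 | 1/2 | 1/6 |
| 2 | $2\succ4\succ1\succ3$ | 0 | 7/12 | 0 | 5/12 |
| 3, 4 | $1\succ2\succ3\succ4$ | 1/3 | 5/24 | 1/4 | 5/24 |

*Table 1: A profile with disjoint promotions and its RSD assignment.*

Until the end of the proof of Theorem 4, $f$ is any rule satisfying the three axioms. Let $R^{(i)}$ be the profile obtained from $R$ by making agent $i$ ordinary.

**Lemma 2.** *Let $R$ have disjoint promotions, let $U$ be a nonempty upper contour set of $R_i$, and let $t$ be the largest number in $U$. Then*

$$f(R)(i)(U)=f(R^{(i)})(i)([t]).$$

*Proof.* If $U=[t]$, this is Lemma 1. Otherwise $i$ promotes $t$, so nobody else does. Let $R'$ be the profile in which $i$ instead ranks $U$ first, then $[t]\setminus U$, and then the remaining houses.

Consider any serial dictatorship at $R'$. If $t$ is free when $i$ moves, she takes a house in $U$. If not, $t$ was taken by an agent who prefers every house in $[t-1]$ to it, so all of $[t]$ is gone. In neither case does $i$ receive a house in $[t]\setminus U$. Lemma 1, ex post efficiency and Lemma 1 again give

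$$f(R)(i)(U)=f(R')(i)(U)=f(R')(i)([t])=f(R^{(i)})(i)([t]).\qquad∎$$

**Theorem 3.** *Every random assignment rule satisfying equal treatment of equals, ex post efficiency and strategyproofness agrees with RSD on all profiles with disjoint promotions.*

*Proof.* We use induction on the number of agents who are not ordinary. If $i$ is such an agent, then $R^{(i)}$ has disjoint promotions and fewer such agents. Apply Lemma 2 to both $f$ and RSD. By the induction hypothesis, the two rules give $i$ the same probability of each of her upper contour sets, and hence the same row.

Under both rules, the ordinary agents share the remainder of each column equally, so their rows agree as well. This last argument also covers the base case. ∎

It remains to find a hard problem inside this class. For a word $w$ over an alphabet $K$, let $p(w)$ be the number of permutations of $K$ that occur in $w$ as subsequences, not necessarily contiguous. Uznański [16] showed that deciding whether all permutations occur is coNP-complete. We first show that $f$ reveals $p(w)$, and then that $p(w)$ reveals permanents.

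**Lemma 3.** *For a word $w$ of length $\ell\ge1$ over an alphabet of $k$ letters, $p(w)$ can be computed in polynomial time from the values of $f$ at $2(k+1)$ profiles. These profiles have disjoint promotions and at most $\ell+2k+1$ agents.*

*Proof.* Let $K=[k]$. We describe the construction for words that may also contain a blank symbol $\square\notin K$.

Take $n=k+d$ with $d\ge\ell$. For each letter $i\in K$, put

$$S_i=\{s\in[\ell]:w_s=i\}\cup\{\ell+i\}.$$

For $J\subseteq K$, define a profile $R^J$ as follows. Each agent $i\in J$ ranks $S_i$ first, in increasing order, followed by the other houses in increasing order. All other agents are ordinary. Agent $i$ promotes only houses of $S_i$, and these sets are pairwise disjoint. So $R^J$ has disjoint promotions.

For $0\le t\le\ell$, let $x_J(t)$ be the probability under $f(R^J)$ that a given agent outside $J$ receives a house in $[t]$. In particular $x_J(0)=0$. Let

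$$\rho_i(t)=\max\bigl(\{0\}\cup(S_i\cap[t])\bigr).$$

This is the last position up to $t$ that carries the letter $i$, or zero if there is none.

In a serial dictatorship at $R^J$, an agent $i\in J$ picks outside $S_i$ only if somebody else has taken $\ell+i$. In that case all of $[\ell]$ is gone. Her probability of $[t]$ therefore equals her probability of $S_i\cap[t]$. The latter set is one of her upper contour sets, so by Lemma 2 this probability is $x_{J\setminus\{i\}}(\rho_i(t))$. The formula is also correct when the set is empty. Adding up the first $t$ columns of $f(R^J)$ gives

$$(n-|J|)\,x_J(t)+\sum_{i\in J}x_{J\setminus\{i\}}\bigl(\rho_i(t)\bigr)=t. \tag{1}$$

Put $\sigma_0(w)=\ell$ and, for $1\le r\le k$,

$$\sigma_r(w)=\sum_{(i_1,\dots,i_r)}(\rho_{i_r}\circ\dots\circ\rho_{i_1})(\ell),$$

where the sum is over all sequences of $r$ distinct letters of $K$. Unrolling (1) from $J=K$ yields

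$$x_K(\ell)=\sum_{r=0}^k\frac{(-1)^r\,\sigma_r(w)}{d(d+1)\cdots(d+r)}. \tag{2}$$

It follows that

$$d^{\overline{k+1}}\,x_K(\ell)=\sum_{r=0}^k(-1)^r\sigma_r(w)\prod_{j=r+1}^k(d+j).$$

The right-hand side is a polynomial in $d$ of degree at most $k$, and its value at $d=-k$ is $(-1)^k\sigma_k(w)$. We can thus obtain $\sigma_k(w)$ by evaluating $f(R^K)$ for $d=\ell,\dots,\ell+k$ and interpolating.

The composition $(\rho_{i_k}\circ\dots\circ\rho_{i_1})(\ell)$ matches the letters $i_1,\dots,i_k$ greedily, reading $w$ from right to left. The letters are distinct, so no position is used twice. Hence the composition is positive exactly when $i_k\cdots i_1$ is a subsequence of $w$.

Putting a blank in front of $w$ increases each positive term of $\sigma_k$ by one and leaves each zero term at zero. Therefore

$$p(w)=\sigma_k(\square w)-\sigma_k(w).$$

Running the construction for $w$ and for $\square w$ proves the lemma. ∎

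Example 2 is the case $w=12$ and $d=2$. There, (2) gives $\frac22-\frac36+\frac1{24}=\frac{13}{24}$, which equals the value $\frac13+\frac5{24}$ from Table 1.

Now let $G$ be a bipartite graph with sides $X$ and $Y=[q]$, where $|X|=q$. Define

$$Z_G(z_1,\dots,z_q)=\sum_{g}\ \prod_{j=1}^q z_j^{\overline{|g^{-1}(j)|}},$$

where $g$ ranges over the maps $X\to Y$ that send each vertex to one of its neighbours. Since $(-1)^{\overline r}=0$ for $r\ge2$, only bijections contribute when every variable equals $-1$. Thus

$$Z_G(-1,\dots,-1)=(-1)^q\cdot\#\{\text{perfect matchings of }G\}. \tag{3}$$

**Lemma 4.** *Let $G$ have maximum degree at most three, and let $z_1,\dots,z_q\in[b]$. In time polynomial in $q$ and $b$, one can construct a word $w$, of length and alphabet size $O(b^2q)$, such that*

$$p(w)=Z_G(z_1,\dots,z_q)\prod_{j=1}^q(z_j-1)!\,.$$

*Proof.* The alphabet consists of $X$, separators $s_1,\dots,s_q$, and pairwise disjoint sets $D_1,\dots,D_q$ of new letters with $|D_j|=z_j-1$. Let $C_j$ consist of $D_j$ and the neighbours of $j$. Let $B_j$ be a list of the letters of $C_j$, repeated $|C_j|$ times. Then $B_j$ has length at most $(b+2)^2$, and every sequence of distinct letters of $C_j$ is a subsequence of it. Put

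$$w=B_1s_1B_2s_2\cdots B_qs_q .$$

Each separator occurs once in $w$. So a permutation of the alphabet is a subsequence of $w$ exactly when it has the form $\pi_1s_1\cdots\pi_qs_q$, where each $\pi_j$ uses only letters of $C_j$.

All letters of $D_j$ must then lie in $\pi_j$. Each $u\in X$ lies in $\pi_{g(u)}$ for some neighbour $g(u)$ of $u$. Once $g$ is fixed, the letters within each $\pi_j$ may be ordered freely. Hence

$$p(w)=\sum_g\prod_{j=1}^q\bigl(z_j-1+|g^{-1}(j)|\bigr)!\,.$$

The lemma follows from $(z-1+r)!=(z-1)!\,z^{\overline r}$. ∎

**Theorem 4.** *Let $f$ be any random assignment rule, defined for every $n$ on all strict profiles of $n$ agents and $n$ houses, that satisfies equal treatment of equals, ex post efficiency and strategyproofness. Then computing $f$ is #P-hard. Assuming #ETH, $f$ cannot be computed in time $2^{o(n)}$.*

*Proof.* Counting perfect matchings in bipartite graphs is #P-hard [18]. Moreover, under #ETH there are constants $\varepsilon,C>0$ such that it cannot be done in time $O(2^{\varepsilon v})$ on bipartite graphs with $v$ vertices and at most $Cv$ edges [10, Theorem 1.1 and the paragraph before it].

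We may assume that the two sides have equal size. We first reduce the maximum degree to three. Replace a vertex $u$ of degree at least four by a path $u',y,u''$. Give two of the edges of $u$ to $u'$ and the rest to $u''$. A perfect matching pairs $y$ with one of $u',u''$ and covers the other by an old edge. So the replacement preserves the number of perfect matchings, and it keeps the graph bipartite. Repeating it yields a graph $G$ of maximum degree at most three, whose side size $q$ is linear in the size of the input graph.

Fix an integer $c\ge1$. Split the variables of $Z_G$ into $\lceil q/c\rceil$ groups of size at most $c$, and identify the variables within each group. The resulting polynomial has degree at most $3c$ in each variable. By Lagrange interpolation in each variable, its value at $(-1,\dots,-1)$ is an explicit linear combination of its values on the grid $[3c+1]^{\lceil q/c\rceil}$. By (3), that value gives the number of perfect matchings.

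By Lemmas 3 and 4, each grid value can be found in polynomial time with queries to $f$ at profiles of $O(c^2q)$ agents.

For $c=q$ the grid has $3q+1$ points, and the whole reduction takes polynomial time. This proves #P-hardness.

Suppose next that $f$ can be computed in time $2^{o(n)}$. For every constant $c$, the reduction then takes time $(3c+1)^{\lceil q/c\rceil}\cdot2^{o(q)}$. Since $\log(3c+1)/c\to0$, this is $O(2^{\eta q})$ for any prescribed $\eta>0$ once $c$ is large enough. That contradicts #ETH. ∎

RSD can be computed in time $4^n\cdot\mathrm{poly}(n)$, by a dynamic program whose state is the set of agents who have moved and the set of houses taken. Under #ETH, no rule with the same axioms improves on this by more than a constant factor in the exponent.

We turn to the question of Aziz and Mestre. The next theorem concerns RSD alone and is a parametrized strengthening of the NP-hardness result of [15]. A related but different problem, manipulating a fixed picking sequence, was shown to be W[1]-hard by Flammini and Gilbert [13].

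**Theorem 5.** *Given a profile $R$, an agent $a$ and a house $h$, deciding whether $\mathit{RSD}(R)(a)(h)>0$ is W[1]-hard with parameter $T=$ # of agent types. Assuming ETH, it cannot be decided in time $g(T)\cdot n^{o(T)}$ for any computable function $g$.*

*Proof.* We reduce from Multicoloured Clique. The input is a graph with vertex classes $V_i=\{(i,u):0\le u<q\}$ for $i\in[k]$, where we may assume $q\ge2$. The question is whether some clique meets every class. This problem is W[1]-hard in $k$, and under ETH it has no algorithm with running time $g(k)\cdot(kq)^{o(k)}$ [12, Chapters 13 and 14].

Let $C$ be the number of non-adjacent pairs of vertices from different classes. Put $B=C+1$ and

$$d=(q-1)B+C=qB-1 .$$

The houses are:

- the target house $h$;
- one *test house* for each of the $C$ non-adjacent pairs;
- for each $i\in[k]$, a *pool* $W_i$ of $d$ houses;
- for each $i\in[k]$ and $r\in[q]$, two *spacers* $S^+_{i,r}$ and $S^-_{i,r}$, each consisting of $B$ houses.

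Let $E_{i,u}$ be the set of test houses whose pair contains $(i,u)$. For fixed $i$, these sets are pairwise disjoint. For each $i$ there are $d$ agents of type $i^+$ and $d$ agents of type $i^-$. Their lists begin as follows, with each set in some fixed order:

$$
\begin{aligned}
i^+:&\quad W_i,\ S^+_{i,1},\ E_{i,0},\ S^+_{i,2},\ E_{i,1},\ \dots,\ S^+_{i,q-1},\ E_{i,q-2},\ S^+_{i,q}\\
i^-:&\quad W_i,\ S^-_{i,1},\ E_{i,q-1},\ S^-_{i,2},\ E_{i,q-2},\ \dots,\ S^-_{i,q-1},\ E_{i,1},\ S^-_{i,q}.
\end{aligned}
$$

Agent $a$ ranks all test houses first and $h$ next. So far there are more houses than agents. We make up the difference with *fillers*, all of one type, who rank $h$ first. The list of each type is completed arbitrarily. The instance has polynomial size and $T\le2k+2$. It suffices to show that some serial dictatorship gives $h$ to $a$ if and only if the graph has a multicoloured clique.

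*From a clique to an order.* Suppose that the vertices $(i,u_i)$, $i\in[k]$, form a clique. We schedule agents for $i=1,\dots,k$ in turn. At stage $i$, let $\alpha$ be the number of free houses strictly between $W_i$ and $S^+_{i,u_i+1}$ in the list of $i^+$. Let $\beta$ be the number of free houses strictly between $W_i$ and $S^-_{i,q-u_i}$ in the list of $i^-$. These two stretches are disjoint. Together they consist of $q-1$ spacers and the sets $E_{i,u}$ with $u\ne u_i$. Hence $\alpha+\beta\le d$.

First let $d-\alpha$ agents of type $i^+$ and $\alpha$ agents of type $i^-$ empty the pool. Then let the other $\alpha$ agents of type $i^+$ move, followed by $\beta\le d-\alpha$ further agents of type $i^-$. They empty the two stretches.

Every non-adjacent pair contains a vertex outside the clique. So after stage $k$ all test houses are gone, while $h$ is still free. Agent $a$ moves next and takes $h$.

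*From an order to a clique.* Suppose that $a$ receives $h$. Then no filler precedes her. We consider only the picks made before hers.

No agent picks beyond her displayed list. Indeed, the first agent to do so, say of type $i^+$ or $i^-$, would find $W_i$ and $q$ spacers empty. These contain $d+qB=2d+1$ houses, and up to that moment only the $2d$ agents of types $i^+$ and $i^-$ can have taken any of them.

Let $u_i$ and $v_i$ be the numbers of spacers of $i^+$ and of $i^-$, respectively, that are empty when $a$ moves. A spacer is entered only after the pool is empty, so the same count gives $u_i+v_i\le q-1$.

An agent of type $i^+$ can take a house of $E_{i,u_i}$ only after $u_i+1$ of her spacers are empty. An agent of type $i^-$ can do so only after $q-u_i>v_i$ of hers are empty. Hence neither type has taken a house of $E_{i,u_i}$.

Suppose that $(i,u_i)$ and $(j,u_j)$ are non-adjacent for some $i\ne j$. Their test house appears in no displayed list other than those of $i^\pm$ and $j^\pm$, so it is still free when $a$ moves. She prefers it to $h$, a contradiction. The vertices $(i,u_i)$ therefore form a clique. ∎

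**Corollary 2.** *Unless FPT = W[1], no algorithm that is fixed-parameter tractable in $T$ computes the RSD assignment probabilities, or approximates them within any finite multiplicative factor.*

*Proof.* Such an algorithm would distinguish zero from positive probabilities, contradicting Theorem 5. ∎

## 4. Conclusions

| Setting | Rules covered | Lower bound | Reference |
|---|---|---|---|
| Voting | all satisfying the axioms | #P-hard | Thm. 2 |
| Voting | all satisfying the axioms | no $(2-\varepsilon)^T\cdot\mathrm{poly}$ under SETH | Cor. 1 |
| Assignment | all satisfying the axioms | #P-hard | Thm. 4 |
| Assignment | all satisfying the axioms | no $2^{o(n)}$ under #ETH | Thm. 4 |
| Assignment | RSD | W[1]-hard in $T$ | Thm. 5 |
| Assignment | RSD | no $g(T)\cdot n^{o(T)}$ under ETH | Thm. 5 |

*Table 2: Lower bounds for computing probabilities, for rules defined on the unrestricted domains.*

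On the unrestricted domains, the #P-hardness of RSD follows from the axioms that recommend it. None of them can be dropped from Theorem 2 or Theorem 4, as the following polynomial-time rules show.

- A serial dictatorship with a fixed order is ex post efficient and strategyproof.
- The uniform lottery over all alternatives, or over all assignments, is anonymous and strategyproof.
- The uniform lottery over Pareto optimal alternatives in voting, and the probabilistic serial rule in assignment, are anonymous and ex post efficient.

Theorems 2 and 4 concern exact or exponentially accurate probabilities. They do not prevent drawing an outcome or estimating probabilities additively by sampling. We have not extended Theorem 5 beyond RSD. It remains open whether every assignment rule satisfying the axioms is W[1]-hard in the number of agent types, and whether some such rule admits an efficient multiplicative approximation.
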